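# Rectangular pseudospectra bound the nonnormality visible to a subspace method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for the pseudospectral abscissa use the $\varepsilon$-pseudospectrum of a rectangular pencil $AV-zV$ as an inner approximation to that of $A$. We show that this set also controls how much nonnormality the subspace can reveal. Let $\|A\|\le1$. If the set is empty, then $A$ agrees exactly on the subspace with a diagonalizable matrix, possibly of larger size, with norm at most $30$ and eigenvector condition number at most $100/\varepsilon^2$. The bound is independent of all dimensions and extends to two-sided data. Its order is attained by Krylov subspaces. For rational Krylov subspaces, we prove a localized version that does not require emptiness.

We derive two global convergence results in exact arithmetic. From a random starting vector, $O(\log(1/\varepsilon))$ factorizations and, up to logarithmic factors, $1/\eta$ products and solves give $\alpha_{\varepsilon/(20\sqrt n)}(A)-\eta\le\alpha_\varepsilon(AV,V)\le\alpha_\varepsilon(A)$ with probability at least $0.99$. With only $m$ factorizations, $O((m+1)\varepsilon^{-2/(m+1)}\log(1/\varepsilon))$ products and solves give an eigenpair with residual at most $\varepsilon$. This exponent is optimal in large dimensions among deterministic methods that do not use $A^*$.

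**Key words.** pseudospectra, rectangular matrix pencil, eigenvector condition number, rational Krylov subspace, pseudospectral abscissa

**AMS subject classifications.** 65F15, 15A22, 47A25

## 1. Introduction

The *$\varepsilon$-pseudospectrum* of $A\in\mathbb C^{n\times n}$ is the set
$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_{\min}(A-zI)\le\varepsilon\},$$
and its largest real part $\alpha_\varepsilon(A)$ is the *pseudospectral abscissa* [16]. We use the 2-norm and assume $\|A\|\le1$ throughout. When $n$ is large, an algorithm knows $A$ only on a subspace $\mathcal V$, with orthonormal basis $V$, and has to work with the *reduced pseudospectrum*
$$\Lambda_\varepsilon(AV,V)=\{z\in\mathbb C:\sigma_{\min}(AV-zV)\le\varepsilon\}\subset\Lambda_\varepsilon(A).\tag{1.1}$$
This set is nonempty exactly when $\mathcal V$ contains an approximate eigenvector with residual at most $\varepsilon$. Its largest real part is denoted by $\alpha_\varepsilon(AV,V)$, with the value $-\infty$ if it is empty.

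The inclusion (1.1) underlies the computation of pseudospectra by the Arnoldi method [15, 17]. Kressner and Vandereycken [13] built subspace methods for $\alpha_\varepsilon(A)$ on it and proved local superlinear convergence; see [11, 12] for further developments. Two global questions remain. First, the reduced pseudospectrum has to be made nonempty. In [13] this is left to an eigensolver, whose breakdowns account for the failures reported on large examples. Second, an inner approximation gives no information about the part of the pseudospectrum that has been missed.

The main obstacle in both questions is nonnormality. Let $\kappa(A)$ be the infimum of $\|S\|\|S^{-1}\|$ over all $S$ that diagonalize $A$. Estimates for normal matrices carry over to $A$ at the price of a factor $\kappa(A)$, and the global convergence results of Banks, Garza-Vargas, and Srivastava [3, 4] rest on this fact. However, $\kappa(A)$ can be arbitrarily large or infinite.

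The established remedy, going back to Davies [8], is to perturb the matrix. A perturbation of norm $\delta$ can achieve $\kappa=O(n^{3/2}/\delta)$ [5], and Colbrook [7] recently obtained a polynomial bound deterministically. These bounds depend on $n$ and concern an algorithm that is run on a different matrix. In another direction, Greenbaum and Strakoš [10] showed that a GMRES convergence curve can be reproduced by a unitary matrix. This preserves one sequence of norms, but not the action of $A$ on the subspace.

We show that no perturbation is needed. **If $\Lambda_\varepsilon(AV,V)$ is empty, then there is a matrix $B$ with**
$$BV=AV,\qquad\|B\|\le30,\qquad\kappa(B)\le100\,\varepsilon^{-2}.\tag{1.2}$$
The subspace is arbitrary. The matrix $B$ has the same size as $A$ if $n$ is sufficiently large compared with $\dim\mathcal V$ and $\log(1/\varepsilon)$; otherwise $V$ is padded with zeros. The action of $A^*$ on a second subspace can be matched at the same time, under the corresponding hypothesis. The order $\varepsilon^{-2}$ cannot be improved. Thus, until it has found an approximate eigenvector, a subspace method cannot distinguish a large matrix from one with polynomially conditioned eigenvectors.

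For rational Krylov subspaces, we also show that a nonempty reduced pseudospectrum is a spectral set for the starting vector, up to a computable residual term. This gives answers to both questions above without assumptions on eigenvalue gaps or diagonalizability. We determine, up to a logarithmic factor for each fixed $m$, the worst-case cost of making $\Lambda_\varepsilon(AV,V)$ nonempty with $m$ factorizations, for deterministic methods that do not use $A^*$. We also obtain a global lower bound on $\alpha_\varepsilon(AV,V)$ in terms of the pseudospectral abscissa of $A$ at a smaller level, which depends on the starting vector.

Our main tool is a Cauchy formula in which a least-squares inverse replaces the resolvent. The use of the Cauchy–Green formula for a functional calculus goes back to Dyn'kin [9], and Putinar [14] used it to construct extensions of hyponormal operators. We adapt these ideas to rectangular pencils and make them quantitative.

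Section 2 derives the Cauchy formula. Section 3 proves (1.2) and its localized version, and Section 4 proves sharpness. The pseudospectral abscissa is treated in Section 5, and the number of factorizations in Section 6 and Appendix A.

## 2. A Cauchy formula for rectangular pencils

Let $\mathbb D=\{z:|z|\le2\}$, let $\mathrm da$ be area measure, and let $\bar\partial=\partial/\partial\bar z$. For a Lipschitz function $g$ on $\mathbb D$, Green's formula reads
$$\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}g\,\mathrm dz=\frac1\pi\int_{\mathbb D}\bar\partial g\,\mathrm da.\tag{2.1}$$
We write $A-z$ for $A-zI$ and set $R(z)=(A-z)^{-1}$. Note that $\|R(z)\|\le1$ on $\partial\mathbb D$.

Let $M(z)=(A-z)V$ and $\sigma(z)=\sigma_{\min}(M(z))$, and let $P(z)$ be the orthogonal projector onto the complement of $(A-z)\mathcal V$. Where $\sigma(z)>0$, define
$$L=V(M^*M)^{-1}M^*,\qquad X=V(M^*M)^{-1}V^*.$$
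Then $(A-z)L=I-P$, $\|L\|=\sigma^{-1}$, and $\|X\|=\sigma^{-2}$.

For a second subspace $\mathcal U$ with orthonormal basis $U$, let $\tilde M(z)=U^*(A-z)$, and let $Q(z)$ be the orthogonal projector onto $\ker\tilde M(z)$. Where $\tilde M$ has full rank, define
$$\tilde L=\tilde M^*(\tilde M\tilde M^*)^{-1}U^*,\qquad Y=U(\tilde M\tilde M^*)^{-1}U^*,$$
so that $\tilde L(A-z)=I-Q$. We allow $\mathcal U=\{0\}$, in which case $Q=I$ and $\tilde L=Y=0$, and likewise for $\mathcal V$.

**Lemma 2.1.** *Wherever these matrices are defined,*
$$\bar\partial L=-XP,\qquad\bar\partial(L+\tilde LP)=-Q(X+Y)P.$$

*Proof.* From $\bar\partial M=0$ and $\bar\partial M^*=-V^*$, we obtain
$$\bar\partial L=V(M^*M)^{-1}V^*M(M^*M)^{-1}M^*-X=X(I-P)-X=-XP.$$
In the same way, $\bar\partial\tilde L=-QY$. Moreover, $\bar\partial P=-(A-z)\bar\partial L=(A-z)XP$. Hence
$$\bar\partial(L+\tilde LP)=-XP-QYP+(I-Q)XP=-Q(X+Y)P.\qquad\square$$

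**Proposition 2.2.** *Suppose that $M$ and $\tilde M$ have full rank on $\mathbb D$. Then every polynomial $f$ satisfies*
$$f(A)=\frac1\pi\int_{\mathbb D}f\,Q(X+Y)P\,\mathrm da-\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}f\,QRP\,\mathrm dz.\tag{2.2}$$

*Proof.* On $\partial\mathbb D$ we have $L+\tilde LP=R(I-P)+(I-Q)RP=R-QRP$. Apply (2.1) to $f\,(L+\tilde LP)$, and use Lemma 2.1 together with $\frac1{2\pi\mathrm i}\oint fR\,\mathrm dz=-f(A)$. $\square$

At each point $z$, both integrands vanish when multiplied by $(A-z)V$ on the right or by $U^*(A-z)$ on the left. As far as $\mathcal V$ and $\mathcal U$ are concerned, (2.2) is therefore a spectral decomposition of $A$.

## 3. Normal models

From now on, let $0<\varepsilon\le1$ and
$$J=\lceil\log_2(100\,\varepsilon^{-2})\rceil.\tag{3.1}$$

### 3.1. Arbitrary subspaces

For $n'\ge n$, we regard $\mathbb C^n$ as a subspace of $\mathbb C^{n'}$.

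**Theorem 3.1.** *Let $\|A\|\le1$, and suppose that $\Lambda_\varepsilon(AV,V)$ and $\Lambda_\varepsilon(A^*U,U)$ are empty. Let $d$ be the dimension of $\mathcal E=\mathcal V+A\mathcal V+\mathcal U+A^*\mathcal U$, and set $n'=\max\{n,2(J+2)d^2\}$. Then there is a diagonalizable $B\in\mathbb C^{n'\times n'}$ such that*
$$BV=AV,\qquad B^*U=A^*U,\qquad\|B\|\le30,\qquad\kappa(B)\le100\,\varepsilon^{-2}.$$
*The eigenvalues of $B$ lie in $\mathbb D$ and can be chosen to avoid any given finite set.*

*Proof.* We first discretize (2.2), and then choose an inner product in which the resulting diagonal matrix extends the data.

Set $K=10\varepsilon^{-2}$, and let $\Pi$ be the orthogonal projector onto $\mathcal E$. For $f=1$, the norms of the two integrands in (2.2), including their prefactors, have total integral at most $8\varepsilon^{-2}+2\le K$. Compressing (2.2) to $\mathcal E$ therefore gives a probability measure $\nu$ on $\mathbb D$ without atoms and operators $F(z)$ on $\mathcal E$ such that
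$$\|F(z)\|\le K,\qquad\int z^jF(z)\,\mathrm d\nu=\Pi A^j|_{\mathcal E}\quad(j\ge0).$$
Since $\mathcal E$ contains $(A-z)\mathcal V$ and $(A-z)^*\mathcal U$, we still have $F(z)(A-z)V=0$ and $U^*(A-z)F(z)=0$.

The mean of an integrable function with values in a finite-dimensional space is a convex combination of finitely many of its values, and these can be taken from any set of full measure [6]. For $0\le j\le J$, we may thus replace $\nu$ by a finitely supported probability measure that avoids the given finite set. Split each weighted term by its singular value decomposition, assigning the square root of each singular value to both factors. This yields points $z_i\in\mathbb D$ and vectors $g_i,h_i\in\mathcal E$, $1\le i\le N$, with
$$\sum_iz_i^jg_ih_i^*=\Pi A^j|_{\mathcal E}\quad(0\le j\le J),\qquad\sum_ig_ig_i^*\preceq KI,\qquad\sum_ih_ih_i^*\preceq KI,$$
and with $h_i^*(A-z_i)V=0$ and $U^*(A-z_i)g_i=0$. The displayed sums have $2(J+2)d^2$ real coordinates in total. By Carathéodory's theorem for cones, we can rescale and discard terms so that the sums are unchanged and $N\le2(J+2)d^2$.

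Let $D=\operatorname{diag}(z_i)$, let $G:\mathbb C^N\to\mathcal E$ have columns $g_i$, and let $H:\mathcal E\to\mathbb C^N$ have rows $h_i^*$. Then $\|G\|,\|H\|\le\sqrt K$, $\|GD^jH\|\le1$ for $j\le J$, and
$$GH=I,\qquad HAV=DHV,\qquad U^*AG=U^*GD.\tag{3.2}$$

Define two Hilbert space norms on $\mathbb C^N$ by
$$\|x\|_\circ^2=K^{-1}\|x\|^2+\sum_{j\ge0}16^{-j}\|GD^jx\|^2,\qquad\|x\|_\bullet^2=\|Gx\|^2+\|x-HGx\|_\circ^2.$$
Because $\|D\|\le2$, the first norm satisfies
$$K^{-1}\|x\|^2\le\|x\|_\circ^2\le2K\|x\|^2,\qquad\|Dx\|_\circ\le4\|x\|_\circ,\qquad\|Gx\|\le\|x\|_\circ.$$
Since $2^J\ge K$, every $e\in\mathcal E$ satisfies
$$\|He\|_\circ^2\le\Big(1+\sum_{j\le J}16^{-j}+K^2\sum_{j>J}4^{-j}\Big)\|e\|^2\le4\|e\|^2.$$
The triangle inequality now gives $\frac15\|x\|_\circ^2\le\|x\|_\bullet^2\le10\|x\|_\circ^2$. Consequently,
$$\|Dx\|_\bullet\le30\|x\|_\bullet,\qquad(5K)^{-1}\|x\|^2\le\|x\|_\bullet^2\le20K\|x\|^2.\tag{3.3}$$

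For the second inner product, $GH=I$ implies $\langle x,He\rangle_\bullet=\langle Gx,e\rangle$. In particular, $H$ is an isometry. By (3.2), we have $DHv=HAv$ for $v\in\mathcal V$, and
$$\langle Dx,Hu\rangle_\bullet=u^*GDx=u^*AGx=\langle x,HA^*u\rangle_\bullet\qquad(u\in\mathcal U).$$
Identify $(\mathbb C^N,\|\cdot\|_\bullet)$ isometrically with a subspace of $\mathbb C^{n'}$ in such a way that $He$ corresponds to $e$. Let $B$ act as $D$ on this subspace, and as a scalar from $\mathbb D$ outside the given finite set on its orthogonal complement. Then $BV=AV$ and $B^*U=A^*U$.

By (3.3), $\|B\|\le30$ and $B$ has an eigenvector matrix with singular values in $[(5K)^{-1/2},(20K)^{1/2}]$. Hence $\kappa(B)\le10K$. $\square$

Consider a method that accesses a matrix only through products and shifted solves with $A$ and $A^*$. Let $\mathcal V$ be spanned by the vectors multiplied by $A$ and by the solutions of systems with $A-\xi$. Define $\mathcal U$ in the same way for $A^*$. We say that the method *succeeds* if it meets a singular shifted matrix, or if one of $\Lambda_\varepsilon(AV,V)$ and $\Lambda_\varepsilon(A^*U,U)$ is nonempty.

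**Corollary 3.2.** *Let $n\ge8(J+2)s^2$. Suppose that a deterministic method succeeds within $s$ operations on every $B\in\mathbb C^{n\times n}$ with $\|B\|\le30$ and $\kappa(B)\le100\varepsilon^{-2}$. Then it succeeds within $s$ operations on every $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$.*

*Proof.* If it fails on $A$, apply Theorem 3.1, with $d\le2s$ and with eigenvalues chosen so that all systems that were solved remain nonsingular. Every operation has the same result for $B$ as for $A$. The method therefore fails on $B$. $\square$

### 3.2. Rational Krylov subspaces

Let $b$ be a unit vector, let $k\ge1$, and let $q$ be a polynomial of degree at most $k$ with $q(A)$ invertible. Set
$$\mathcal R=\{p/q:\deg p\le k\},\qquad\mathcal D=\{p/q:\deg p<k\},\qquad\mathcal V=\{f(A)b:f\in\mathcal D\}.\tag{3.4}$$
A polynomial Krylov subspace has this form. The form is preserved when we add the solution of $(A-\xi)x=f(A)b$ with $f=p/q\in\mathcal R$. Indeed, nothing changes if $p(\xi)=0$, and otherwise $q$ and $k$ are replaced by $(z-\xi)q$ and $k+1$.

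Define
$$w(z)=\|P(z)b\|=\min_{x\in\mathcal V}\|b-(A-z)x\|\le1,\qquad\|f\|_w=\sup_{z\in\mathbb D,\ q(z)\ne0}|f(z)|\,w(z).$$
For a polynomial Krylov subspace, $w(z)$ is the GMRES residual norm of the shifted system.

**Theorem 3.3.** *Let $\|A\|\le1$, let $\mathcal V$ be as in (3.4), and let $f\in\mathcal R$. Then*
$$|f(z)|\,w(z)\le\|f(A)b\|\tag{3.5}$$
*whenever $z$ is not a pole of $f$, and*
$$\|f(A)b\|\le14\,\varepsilon^{-2}\max\Big\{\|f\|_w,\ \sup_{\Lambda_\varepsilon(AV,V)}|f|\Big\},\tag{3.6}$$
*where the supremum over the empty set is zero.*

*Proof.* Let $y=f(A)b$. If $z$ is not a pole, the function $x\mapsto(f(x)-f(z))/(x-z)$ belongs to $\mathcal D$. Thus
$$y=f(z)b+(A-z)h(z),$$
where $h(z)\in\mathcal V$ is holomorphic away from the poles of $f$. It follows that $Py=fPb$, which proves (3.5). Where $\sigma>0$, it also follows that $Ly=fLb+h$.

For (3.6), we may assume that $f$ has no pole in $\Lambda_\varepsilon(AV,V)\subset\mathbb D$. Set
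$$\chi=\min\{1,\max\{0,2\sigma/\varepsilon-1\}\}.$$
Then $\chi=1$ on $\partial\mathbb D$, and $1-\chi$ is supported in $\Lambda_\varepsilon(AV,V)$. Since $\sigma$ is 1-Lipschitz, $|\bar\partial\chi|\le1/\varepsilon$ almost everywhere.

Apply (2.1) to the Lipschitz function $\chi Ly$, using Lemma 2.1 and $L=R-RP$ on $\partial\mathbb D$. This gives
$$y=\frac1\pi\int_{\mathbb D}\chi fXPb\,\mathrm da-\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}fRPb\,\mathrm dz-\frac1\pi\int_{\mathbb D}(\bar\partial\chi)(fLb+h)\,\mathrm da.$$
The integral of $(\bar\partial\chi)h=-\bar\partial((1-\chi)h)$ vanishes. Finally, $\chi\|X\|\le\varepsilon^{-2}$ and $|\bar\partial\chi|\,\|L\|\le2\varepsilon^{-2}$. Therefore
$$\|y\|\le(4\varepsilon^{-2}+2)\|f\|_w+8\varepsilon^{-2}\sup_{\Lambda_\varepsilon(AV,V)}|f|.\qquad\square$$

If $\mathcal V=\mathbb C^n$, then $w$ vanishes off the spectrum, and (3.6) is a form of the classical pseudospectral bound for matrix functions [16]. If the reduced pseudospectrum is empty, then
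$$\|f\|_w\le\|f(A)b\|\le2^J\|f\|_w\qquad(f\in\mathcal R).\tag{3.7}$$

## 4. Sharpness

**Theorem 4.1.** *There is $c>0$ with the following property. For every $\varepsilon\le c$, there are a matrix $A$ with $\|A\|\le1$ and a polynomial Krylov subspace $\mathcal V$ such that $\Lambda_\varepsilon(AV,V)$ is empty, and every diagonalizable $B$ of any size with $BV=AV$ satisfies $\kappa(B)\ge c\,\varepsilon^{-2}$.*

We construct two rational functions that have nearly the same modulus everywhere but very different norms. The norm is a weighted Fourier norm, as in Babenko's construction of conditional bases [2]. In this section, $c$ and $C$ denote positive absolute constants.

### 4.1. The space

Let $\rho\ge10$, $h=1/\rho$, and $\Gamma=\{\lambda\in\mathbb Z+\mathrm i\mathbb Z:|\lambda|\le\rho\}$. Let $\mathcal W$ consist of the functions
$$f(z)=f_\infty+\sum_{\lambda\in\Gamma}\frac{f_\lambda}{z-\lambda},$$
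and let $\mathcal V$ be the subspace with $f_\infty=0$. For $x$ in the torus $(\mathbb R/\mathbb Z)^2$, write $|x|$ for the distance to $0$ and set
$$\hat f(x)=\sum_\lambda f_\lambda e^{2\pi\mathrm i\lambda\cdot x},\qquad\lambda\cdot x=x_1\operatorname{Re}\lambda+x_2\operatorname{Im}\lambda.$$
We use the same notation for the Fourier series of any finitely supported function on the lattice.

Let $p_0=(0,0)$, $p_1=(\frac12,0)$, $p_2=(0,\frac12)$, and $d_j(x)=|x-p_j|+h$. With $g(d)=d^{-1}+hd^{-3}$, define
$$\omega=\frac{g(d_0)\,g(d_1)}{g(d_2)},\qquad\|f\|^2=|f_\infty|^2+\int|\hat f|^2\omega\,\mathrm dx.$$
Each $g(d_j)$ is bounded below, has bounded integral, and is bounded above away from $p_j$. Also, $d_j(x)\le(1+\rho|x-y|)\,d_j(y)$. Hence
$$\int\omega\le C,\qquad\int\omega^{-1}\le C,\qquad\omega(x)\le(1+\rho|x-y|)^9\omega(y).\tag{4.1}$$

**Lemma 4.2.** *If $|\Phi(x)|\le(|x|+h)^{-1}$, then every $u\in L^2(\omega)$ satisfies*
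$$\|\Phi*u\|_{L^2(\omega)}+|(\Phi*u)(0)|\le C\|u\|_{L^2(\omega)}.$$

*Proof.* Let $d=\min_jd_j$, and call a point *near* $p_j$ if its distance to $p_j$ is less than $1/10$. On the set where $|x-y|\le\frac12\max\{d(x),d(y)\}$, the values $\omega(x)$ and $\omega(y)$ are comparable. This part of the convolution is bounded by Young's inequality.

On the complementary set, it suffices to bound the integral of $\omega(x)\omega(y)^{-1}|x-y|^{-2}$, which controls the Hilbert–Schmidt norm. There are three cases.

- If $y$ is not near $p_2$, then $\omega(y)^{-1}\le Cd(y)$, and the integrand is at most $C\omega(x)/d(y)$.
- If $x$ is near neither $p_0$ nor $p_1$, then $\omega(x)\le Cd(x)$, and the integrand is at most $C\omega(y)^{-1}/d(x)$.
- Otherwise $|x-y|\ge3/10$, and the integrand is at most $C\omega(x)\omega(y)^{-1}$.

All three bounds have integral at most $C$, by (4.1) and $\int d^{-1}\le C$.

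The bound on $(\Phi*u)(0)$ follows from the Cauchy–Schwarz inequality. Indeed, $\omega^{-1}\le Cd_0$ near $p_0$, so that $\int d_0^{-2}\omega^{-1}\le C$. $\square$

We also need a standard consequence of summation by parts. Let $a$ be smooth and supported in a disc of radius $O(r)$, with $r\ge1$, and let its derivatives of order $j\le8$ be $O(r^{-j})$. Then
$$|\hat a(x)|\le Cr^2(1+r|x|)^{-8}.\tag{4.2}$$

Fix a smooth $\psi:\mathbb C\to[0,1]$ that equals $1$ for $|z|\le\frac12$ and $0$ for $|z|\ge1$. For $\zeta\in\mathbb C$ and $s\in\{\rho,2\rho\}$, put
$$a_{\zeta,s}(\lambda)=\psi(\lambda/s)\,\frac{1-\psi(2(\lambda-\zeta))}{\lambda-\zeta}.$$
If $|\zeta|\le4\rho$, split this function by a smooth dyadic partition in $|\lambda-\zeta|$. By (4.2), the piece at scale $r\le C\rho$ contributes at most $Cr(1+r|x|)^{-8}$. If $|\zeta|>4\rho$, a single piece with $r=\rho$ suffices. Summation gives, uniformly in $\zeta$,
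$$|\hat a_{\zeta,s}(x)|\le C(|x|+h)^{-1}.\tag{4.3}$$

### 4.2. Proof of Theorem 4.1

We first show that
$$\|zf\|\le C\rho\|f\|,\qquad\|(z-\zeta)f\|\ge c\|f\|\qquad(f\in\mathcal V,\ \zeta\in\mathbb C).\tag{4.4}$$

The function $zf$ has residues $\lambda\psi(\lambda/(2\rho))f_\lambda$ and constant term $\hat f(0)$. By (4.2), its Fourier series is the convolution of $\hat f$ with a kernel bounded by $C\rho^3(1+\rho|x|)^{-8}$. By the last inequality in (4.1), this convolution has norm at most $C\rho$ on $L^2(\omega)$.

Moreover, $\hat f$ is reproduced by convolution with the Fourier series of $\psi(\lambda/(2\rho))$, which is bounded by $C\rho(|x|+h)^{-1}$. Lemma 4.2 gives $|\hat f(0)|\le C\rho\|f\|$, and the first inequality in (4.4) follows.

For the second, let $u=(z-\zeta)f$, so that $u_\lambda=(\lambda-\zeta)f_\lambda$ and $u_\infty=\hat f(0)$. Let $v\in\mathcal V$ have residues $a_{\zeta,2\rho}(\lambda)u_\lambda$. By (4.3) and Lemma 4.2,
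$$\|v\|+|\hat v(0)|\le C\|u\|.$$
The residues of $f$ and $v$ agree except possibly at one point $\lambda_0$, namely a lattice point with $|\lambda_0-\zeta|<\frac12$. If they differ there, then
$$f-v=\frac{u_\infty-\hat v(0)}{z-\lambda_0}.$$
Since $\|(z-\lambda_0)^{-1}\|^2=\int\omega\le C$, we obtain $\|f\|\le C\|u\|$.

Identify $\mathcal W$ isometrically with $\mathbb C^{|\Gamma|+1}$. Let $A$ be multiplication by $z/(C\rho)$ on $\mathcal V$ and zero on the constants. By (4.4), $\|A\|\le1$, and $\Lambda_\varepsilon(AV,V)$ is empty for a choice of $\rho$ proportional to $1/\varepsilon$. The space $\mathcal V$ is the Krylov subspace of dimension $|\Gamma|$ generated by $\prod_{\lambda\in\Gamma}(z-\lambda)^{-1}$.

For $j=1,2$, consider
$$F_j(z)=\sum_{\lambda\in\Gamma}\frac{\psi(\lambda/\rho)\,e^{-2\pi\mathrm i\lambda\cdot p_j}}{z-\lambda}.$$
On $|x-p_1|\le h/8$, both $|\hat F_1|$ and $\omega$ are at least $c\rho^2$. On the other hand, (4.2), (4.1), and $\omega(p_2)\le Ch^2$ give
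$$|\hat F_2(x)|^2\omega(x)\le C\rho^2(1+\rho|x-p_2|)^{-7}.$$
Therefore
$$\|F_1\|\ge c\rho^2,\qquad\|F_2\|\le C.\tag{4.5}$$

For $\zeta\notin\Gamma$, the value $F_j(\zeta)$ differs from $-\hat a_{\zeta,\rho}(-p_j)$ by at most one term, whose modulus does not depend on $j$. By (4.3), $|F_1(\zeta)|\le|F_2(\zeta)|+C$. At $\zeta\in\Gamma$, the two residues have the same modulus.

A linear functional $\ell$ on $\mathcal W$ that vanishes on $(z-\zeta)\mathcal V$ is a multiple of evaluation at $\zeta$ if $\zeta\notin\Gamma$, and of the residue at $\zeta$ otherwise. In both cases,
$$|\ell(F_1)|\le|\ell(F_2)|+C|\ell(1)|.$$
If $BV=AV$ and $S^{-1}BS$ is diagonal, then every row of $S^{-1}$ restricts to such a functional. Thus
$$\|F_1\|\le\|S\|\,\|S^{-1}F_1\|\le\|S\|\,\|S^{-1}\|\,(\|F_2\|+C).$$
Together with (4.5), this gives $\kappa(B)\ge c\rho^2$. $\square$

## 5. A global bound for the pseudospectral abscissa

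Algorithm 1 first applies a polynomial filter that favors large real parts. It then performs inverse iteration on successively finer nets of shifts. The combination of a power iteration with inverse iteration is suggested in [1, Section 3.5], and the search over nets with high powers of the inverse is adapted from [4]. There, the required power depends on $\kappa(A)$. Theorem 3.3 allows us to use the number $J$ from (3.1) for every matrix.

Here and in Section 6, arithmetic is exact and optimization problems for reduced pencils are solved globally. Each distinct shift counts as one factorization. If a shift is an eigenvalue, we add a corresponding eigenvector to $\mathcal V$ and stop.

---

**Algorithm 1.** Rational Krylov method for the pseudospectral abscissa

**Input:** Matrix $A$ with $\|A\|\le1$, unit vector $b$, parameters $\varepsilon,\eta\in(0,\frac12]$ and $\gamma\in(0,1]$.
**Output:** $\alpha_\varepsilon(AV,V)$.

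1. Set $\delta=\eta/40$ and $t=\delta^{-1}\big(\log(4/\gamma)+2J\log_2^2(1/\delta)\big)$.
2. Compute $Ab,\dots,A^{\lceil8t\rceil}b$ and $v_0=f_0(A)b$, where $f_0$ is the Taylor polynomial of $e^{tz}$ of degree $\lceil8t\rceil$. Set $x=t^{-1}\log\|v_0\|$ and $z_0=0$.
3. For $\ell=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$:
   - Set $r_\ell=2^{1-\ell}$. Choose an $(r_\ell/16)$-net $\Xi$ of at most $33^2$ points in the disc $|z-z_\ell|\le r_\ell$.
   - If $r_\ell\ge16\delta$, replace each $\xi\in\Xi$ with $\operatorname{Re}\xi<x$ by $x+\mathrm i\operatorname{Im}\xi$.
   - Compute $(A-\xi)^{-j}v_\ell$ for $\xi\in\Xi$ and $1\le j\le J$.
   - Let $z_{\ell+1}\in\Xi$ maximize $\|(A-\xi)^{-J}v_\ell\|$, and set $v_{\ell+1}=(A-z_{\ell+1})^{-J}v_\ell$.
4. Let $\mathcal V$ be spanned by all vectors multiplied by $A$ and all computed solutions. Return $\alpha_\varepsilon(AV,V)$.

---

**Theorem 5.1.** *For the input of Algorithm 1, let $z_*$ be a right-most point of $\Lambda_{\gamma\varepsilon/2}(A)$, and let $u_*$ be a unit left singular vector belonging to $\sigma_{\min}(A-z_*)$. If $|u_*^*b|\ge\gamma$, then*
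$$\alpha_{\gamma\varepsilon/2}(A)-\eta\le\alpha_\varepsilon(AV,V)\le\alpha_\varepsilon(A).\tag{5.1}$$
*The algorithm uses $O(\log(1/\varepsilon))$ factorizations, $O(\log^2(1/\varepsilon))$ solves, and*
$$O\big(\eta^{-1}(\log(2/\gamma)+\log(1/\varepsilon)\log^2(1/\eta))\big)$$
*products, with absolute constants. If $b$ is uniformly distributed on the complex unit sphere, the hypothesis holds with probability at least $1-n\gamma^2$.*

*Proof.* The operation counts follow from the description of the algorithm. For random $b$, the probability of $|u_*^*b|\ge\gamma$ is $(1-\gamma^2)^{n-1}$. The upper bound in (5.1) follows from (1.1).

Suppose first that no shift is an eigenvalue, so that $\mathcal V$ has the form (3.4). Assume, for a contradiction, that
$$\alpha_\varepsilon(AV,V)<\operatorname{Re}z_*-\eta.\tag{5.2}$$

On $\mathbb D$, the Taylor remainder is at most
$$\sum_{j>\lceil8t\rceil}\frac{(2t)^j}{j!}\le e^{2et-8t-1}\le\tfrac12e^{-2t}.$$
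Hence $\frac12\le|f_0(z)|e^{-t\operatorname{Re}z}\le2$ on $\mathbb D$.

By (5.2), $\sigma(z_*)>\varepsilon$. The decomposition $b=Pb+(A-z_*)Lb$ at $z_*$ then gives $\gamma\le|u_*^*b|\le w(z_*)+\gamma/2$. By (3.5), $\|v_0\|\ge\frac\gamma4e^{t\operatorname{Re}z_*}$, and therefore
$$x\ge\operatorname{Re}z_*-\delta.\tag{5.3}$$

Shifts used while $r_\ell\ge16\delta$ have real part at least $x$. The remaining radii sum to less than $32\delta$, so every shift has real part at least $x-32\delta$. In contrast, (5.2) and (5.3) imply
$$\Lambda_\varepsilon(AV,V)\subset\{z\in\mathbb D:\operatorname{Re}z<x-39\delta\}.\tag{5.4}$$

We claim that
$$\|v_i\|\ge2^{iJ}\|v_{i-1}\|\tag{5.5}$$
at every step $i\ge1$. Assume this for $1\le i\le\ell$. Write $v_\ell=f_\ell(A)b$ with $f_\ell=f_0\prod_{i=1}^\ell(z-z_i)^{-J}\in\mathcal R$, and set $x_\ell=\min\{x,\operatorname{Re}z_1,\dots,\operatorname{Re}z_\ell\}$. For $z\in\mathbb D$ with $\operatorname{Re}z\le x_\ell-\delta$,
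$$\frac{|f_\ell(z)|}{\|v_\ell\|}\le2e^{-t\delta}\prod_{i=1}^\ell(2^i\delta)^{-J}\le2e^{-t\delta}\,2^{J\log_2^2(1/\delta)}<2^{-J}.\tag{5.6}$$
By (5.4), this estimate covers the reduced pseudospectrum. Since $14\varepsilon^{-2}<2^J$, inequality (3.6) provides $\zeta\in\mathbb D$ with $q(\zeta)\ne0$ and
$$|f_\ell(\zeta)|\,w(\zeta)\ge2^{-J}\|v_\ell\|.\tag{5.7}$$

Because $w\le1$, (5.6) forces $\operatorname{Re}\zeta>x_\ell-\delta$. We also have $|\zeta-z_\ell|\le r_\ell$. This is clear for $\ell=0$. For $\ell\ge1$, it follows from (5.7) and
$$|\zeta-z_\ell|^J|f_\ell(\zeta)|\,w(\zeta)=|f_{\ell-1}(\zeta)|\,w(\zeta)\le\|v_{\ell-1}\|\le2^{-\ell J}\|v_\ell\|.$$

Thus a point of the net lies within $r_\ell/16$ of $\zeta$. If the net is modified, then $x_\ell=x$, and $\zeta$ lies within $\delta\le r_\ell/16$ of the half-plane $\operatorname{Re}z\ge x$. Projection onto this half-plane is nonexpansive. In either case, some $\xi\in\Xi$ satisfies $|\xi-\zeta|\le r_\ell/8=2^{-\ell-2}$. By (3.5) and (5.7),
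$$\|v_{\ell+1}\|\ge\|(A-\xi)^{-J}v_\ell\|\ge\frac{|f_\ell(\zeta)|\,w(\zeta)}{|\zeta-\xi|^J}\ge2^{(\ell+1)J}\|v_\ell\|.$$
This proves (5.5).

At the last step, $2^i\ge1/\varepsilon$. One of the $J$ solves with shift $z_i$ therefore increases the norm by a factor of at least $1/\varepsilon$. Its solution belongs to $\mathcal V$, so $z_i\in\Lambda_\varepsilon(AV,V)$. This contradicts (5.4).

Finally, suppose that the algorithm stops at an eigenvalue $\xi$. Either the subspace built up to that point already satisfies (5.1), or the derivation of (5.3) applies to it. In the latter case, $\operatorname{Re}\xi\ge x-32\delta\ge\operatorname{Re}z_*-\eta$, and adding the eigenvector gives (5.1). $\square$

**Remark 5.2.** The choice $\gamma=1/(10\sqrt n)$ gives the statement in the abstract. The two sides of (5.1) involve different perturbation levels, so the theorem does not assert convergence to $\alpha_\varepsilon(A)$ itself. Under its hypothesis, it does give a global stability test. If $\alpha_\varepsilon(AV,V)<-\eta$, then $A$ is stable with stability radius greater than $\gamma\varepsilon/2$. If $\alpha_\varepsilon(AV,V)\ge0$, then an unstable matrix lies within distance $\varepsilon$ of $A$.

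## 6. Extension to a prescribed number of factorizations

A sparse factorization usually costs much more than a solve that reuses it. We now allow only $m\ge0$ factorizations and ask how many products and solves are needed to make the reduced pseudospectrum nonempty. Algorithm 2 selects each shift by minimizing a residual of order $J$. This selection needs no additional access to $A$.

---

**Algorithm 2.** Rational Krylov method with $m$ factorizations

**Input:** Matrix $A$ with $\|A\|\le1$, unit vector $b$, $\varepsilon\in(0,\frac12]$, integer $m\ge0$.
**Output:** Subspace $\mathcal V$.

1. Set $p=\lceil64\,\varepsilon^{-1/(m+1)}\rceil$, $k=Jp^2$, and $\xi_0=0$. Compute $u_j=A^jb$ for $0\le j\le k$.
2. For $i=1,\dots,m$:
   - Let $(\xi_i,v_i)$ minimize $\|(A-\xi)^Jv\|$ over $\xi\in\mathbb C$ and unit vectors $v\in\operatorname{span}\{u_0,\dots,u_{k-J}\}$.
   - Compute new vectors $u_j=(A-\xi_i)^{j-k}v_i$ for $j=k,k-1,\dots,0$.
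3. Return the span $\mathcal V$ of all vectors multiplied by $A$ and all computed solutions.

---

**Theorem 6.1.** *For every admissible input, Algorithm 2 returns a subspace with $\Lambda_\varepsilon(AV,V)\ne\emptyset$. It uses at most $m$ factorizations and $O((m+1)\,\varepsilon^{-2/(m+1)}\log(1/\varepsilon))$ products and solves.*

*Proof.* Suppose that the reduced pseudospectrum is empty, so that (3.7) holds. Let $\rho_i^J$ be the minimum in the $i$th selection. Define $\rho_{m+1}$ by one further selection, and set $\rho_0=1$. We show that
$$\rho_{i+1}\le64\rho_i/p\qquad(0\le i\le m).\tag{6.1}$$

The vectors computed at stage $i$ have the form $u_j=g_j(A)b$ with $g_{j+1}=(z-\xi_i)g_j$. The positive numbers $s_j=\|g_j\|_w$ are suprema of geometric sequences, so their ratios $s_{j+1}/s_j$ are nondecreasing. By (3.7), $s_j\le\|u_j\|\le2^Js_j$.

For $j<k$, these ratios are at most $2\rho_i$. For $i=0$, this follows from $|z|\le2$. For $i\ge1$, the sequence $g_j$ continues within $\mathcal R$ up to $j=k+J$, and $(s_{k+J}/s_k)^{1/J}\le2\rho_i$.

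Split the $k$ ratios into $p$ consecutive blocks of length $Jp$. In one block, they vary by at most $\delta=2\rho_i/p$. Let $r$ be the largest ratio in this block, and shift the indices so that the block starts at $0$. Set $l=\lceil r/(2\delta)\rceil\le p$. By the choice of $r$ and Bernoulli's inequality,
$$r^{-j}s_j\le s_0\quad(0\le j\le Jl),\qquad r^{-j}s_j\ge2^{-J}s_0\quad(0\le j\le J(l-1)).$$

For $|\theta|=1$, set
$$\zeta=\xi_i+r\theta,\qquad T=\frac{A-\xi_i}{r\theta},\qquad v=(I+T+\dots+T^{l-1})^Ju_0=\sum_jc_jT^ju_0.$$
The vector $v$ lies in the space used for the next selection, and
$$\|(A-\zeta)^Jv\|=r^J\|(T^l-I)^Ju_0\|\le(4r)^Js_0.$$
The coefficients $c_j$ sum to $l^J$. There are at most $Jl\le4^J$ of them, since $p\le2^J$. The mean of $\|v\|^2$ over $\theta$ is therefore
$$\sum_jc_j^2r^{-2j}\|u_j\|^2\ge(l/4)^{2J}s_0^2.$$
Choosing a suitable $\theta$ gives $\rho_{i+1}\le16r/l\le32\delta$, which is (6.1).

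It follows that $\rho_{m+1}\le\varepsilon$. For the last minimizing pair $(\zeta,v)$, all vectors $(A-\zeta)^jv$ with $j<J$ belong to $\mathcal V$. Emptiness then implies $\|(A-\zeta)^Jv\|>\varepsilon^J$, a contradiction. $\square$

In particular, $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ factorizations suffice as $\varepsilon\to0$ if polylogarithmically many solves are allowed. The following result, proved in Appendix A, shows that the exponent in Theorem 6.1 is optimal.

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Consider a deterministic method that performs at most $s\ge1$ products with $A$ and solves with $A-\xi$, using arbitrary adaptively chosen vectors and at most $m$ distinct adaptively chosen shifts. Let $n\ge2s$. If $\Lambda_\varepsilon(AV,V)\neq\emptyset$ for every $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, then $s\ge c\,\varepsilon^{-2/(m+1)}$.*

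## 7. Conclusions

For $\|A\|\le1$, a subspace without an approximate eigenvector of residual at most $\varepsilon$ is consistent with eigenvector condition number $O(\varepsilon^{-2})$, and this order is sharp. For rational Krylov subspaces, any stronger effect of nonnormality is confined to the reduced pseudospectrum, in the sense of (3.6). These facts allow global convergence arguments for normal matrices to be applied to arbitrary matrices without perturbing them.

The constants in both algorithms were chosen for short proofs. We have not tested the algorithms numerically or analyzed them in floating-point arithmetic. It would also be interesting to know whether the matrix $B$ in Theorem 3.1 can always have the same size as $A$.

## Appendix A. Proof of Theorem 6.2

We say that an operator $T$, defined on a subspace of an inner product space, has *type* $(R,\delta)$ if $\|Tf\|\le R\|f\|$ and $\|(T-\zeta)f\|\ge\delta\|f\|$ for all $f$ in that subspace and all $\zeta\in\mathbb C$. Necessarily $\delta\le R$. We use two elementary facts.

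*Chains.* Let $e_0,\dots,e_s$ be orthonormal, let $a\ge0$, and let
$$Te_j=\beta\sqrt{a+(j+1)/s}\;e_{j+1}\qquad(0\le j<s).\tag{A.1}$$
For $e\in\operatorname{span}\{e_0,\dots,e_{s-1}\}$,
$$\|(T-\zeta)e\|^2-\|(T^*-\bar\zeta)e\|^2=\|Te\|^2-\|T^*e\|^2\ge\beta^2\|e\|^2/s.$$
Hence $T$ has type $(\beta\sqrt{a+1},\beta/\sqrt s)$.

*Change of variable.* If $T$ has type $(R,\delta)$ and $|\xi|\ge10R$, then the operator $(1-T/\xi)f\mapsto Tf$ has type $(2R,\delta/2)$. The norm bound is immediate, and it implies the lower bound for $|\zeta|>3R$. For $|\zeta|\le3R$, use
$$\|Tf-\zeta(1-T/\xi)f\|\ge|1+\zeta/\xi|\,\delta\|f\|\ge0.7\,\delta\|f\|.$$

**Lemma A.1.** *Let $\mathcal D\subset\mathcal R$ be function spaces as in (3.4), with an inner product in which multiplication by $z$ on $\mathcal D$ has type $(R,\delta)$. Let $q(\xi)\ne0$, and obtain $\mathcal D'\subset\mathcal R'$ by replacing $q$ and $k$ with $(z-\xi)^sq$ and $k+s$. Then the inner product extends to $\mathcal R'$ so that multiplication by $z$ on $\mathcal D'$ has type $(121R,c\delta/\sqrt s)$, with $c>0$ absolute.*

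*Proof.* Let $r\in\mathcal R$ be a unit vector orthogonal to $(z-\xi)\mathcal D$. Then $r(\xi)\ne0$.

Suppose first that $|\xi|\le120R$. Define functions $e_j$ by $e_s=r$ and (A.1), with $T=z-\xi$, $a=0$, and $\beta=\delta/4$. Declare $e_0,\dots,e_{s-1}$ to be orthonormal and orthogonal to $\mathcal R$. Every $f\in\mathcal D'$ has the form $v+e$, with $v\in\mathcal D$ and $e$ in the span of these new vectors. Clearly $\|zf\|\le121R\|f\|$. Put $\tau=\|(z-\zeta)f\|$.

If $|\zeta-\xi|\ge\delta/2$, the component orthogonal to $\mathcal R$ gives $\frac\delta4\|e\|\le\tau$. The component in $\mathcal R$ then gives $\delta\|v\|\le\tau+\frac\delta4\|e\|\le2\tau$.

If $|\zeta-\xi|<\delta/2$, then $|\langle(z-\zeta)v,r\rangle|\le\frac\delta2\|v\|\le\frac12\|(z-\zeta)v\|$. Consequently,
$$\tau^2\ge\tfrac12\big(\|(z-\zeta)v\|^2+\|(z-\zeta)e\|^2\big)\ge\frac{\delta^2}{32s}\|f\|^2.\tag{A.2}$$

Now suppose that $|\xi|>120R$. Multiplication by $\varphi=z/(1-z/\xi)$ has type $(2R,\delta/2)$ on $(z-\xi)\mathcal D$. Define $e_j$ by $e_0=r$ and (A.1), with $T=\varphi$, $a=1$, and $\beta=8R$. Declare $e_1,\dots,e_s$ to be orthonormal and orthogonal to $\mathcal R$. Let $f=v+e$ with $v\in(z-\xi)\mathcal D$ and $e\in\operatorname{span}\{e_0,\dots,e_{s-1}\}$, and put $\tau=\|(\varphi-\zeta)f\|$.

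If $|\zeta|\le6R$, the two components give $2R\|e\|\le\tau$ and $\frac\delta2\|v\|\le\tau+6R\|e\|\le4\tau$. If $|\zeta|>6R$, then $|\langle(\varphi-\zeta)v,r\rangle|\le2R\|v\|\le\frac12\|(\varphi-\zeta)v\|$, and we argue as in (A.2).

Thus $\varphi$ has type $(12R,c\delta/\sqrt s)$ on these $f$. Changing the variable back to $z=\varphi/(1+\varphi/\xi)$ gives the claimed type on a subspace of codimension one that $z$ maps into $\mathcal R'$. This subspace is $\mathcal D'$. $\square$

*Proof of Theorem 6.2.* We construct $A$ while the method runs. Begin with the polynomials of degree at most $s$, with the inner product defined by (A.1) for $T=z$, $e_0=1$, $a=0$, and $\beta=121^{-m}/2$. Whenever the method introduces a new shift, extend this space by Lemma A.1. Multiplication by $z$ always has type $(\frac12,(c/\sqrt s)^{m+1})$, for a suitable absolute $c>0$.

Maintain an isometry from the span of all vectors seen so far into the orthogonal sum of $s$ copies of the current function space. If an input vector has a component orthogonal to this span, map that component to a constant in an unused copy. Answer a product by multiplying by $z$, and a solve by dividing by $z-\xi$. Then extend the isometry to include the answer. Each operation needs at most two new dimensions, so $n\ge2s$ suffices.

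After $j$ operations, all poles, including the one at infinity, have order at most $j$. Every operation therefore stays in the model, and $\mathcal V$ corresponds to a subspace of the domain of multiplication by $z$.

This defines $A$ on $\mathcal V$, with type $(\frac12,(c/\sqrt s)^{m+1})$. Every $A-\xi$ is injective on $\mathcal V$. A small generic definition on $\mathcal V^\perp$ therefore makes all shifted matrices that were used invertible and gives $\|A\|\le1$. The method has exactly the constructed run on this matrix. Its reduced pseudospectrum can be nonempty only if $\varepsilon\ge(c/\sqrt s)^{m+1}$, which proves the theorem. $\square$
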